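# Kronecker-factored Quasi-Newton Methods with a Nearly Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored quasi-Newton methods make curvature information affordable in deep learning. Ren, Bahamou and Goldfarb (2021) analyzed a simplified, limited-memory version of their K-BFGS method. They proved that its expected squared gradient norm, averaged over $K$ iterations, is $O(K^{\beta-1})$, where $\beta\in(1/2,1)$. Variance-reduced methods achieve $O(K^{-2/3})$, which is the best possible dimension-free rate. Here, we keep the curvature updates of K-BFGS, including its full-memory and inversion-free ones, and change its momentum and step. For every network with analytic activations and an $\ell_2$ penalty, the resulting method has rate $\tilde O(1/K)$ with any fixed minibatch size. The bound depends on the architecture, but is uniform over all datasets and data distributions in a given compact set. It requires no global smoothness, bounded activations or gradient dominance, and is optimal up to logarithmic factors. It follows from a general theorem in which the number of near-critical values of the loss replaces the initial optimality gap in the leading term.

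## 1 Introduction

Stochastic gradient methods for training deep neural networks are usually analyzed through the quantity

$$\mathcal R_K:=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta_k)\|^2,$$

where $f$ is the loss and $\theta_k\in\mathbb R^d$ are the iterates. Stochastic gradient descent attains $\mathcal R_K=O(K^{-1/2})$ (Ghadimi & Lan, 2013). When the sampled gradients are Lipschitz in mean square, SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) raise the exponent to $2/3$. Neither exponent can be improved by a dimension-free bound (Arjevani et al., 2023).

Second-order methods, on the other hand, rescale the gradient by a curvature estimate. To fit in memory, this estimate is often a layer-wise Kronecker product, as in KFAC (Martens & Grosse, 2015), K-BFGS (Goldfarb et al., 2020) and SoftServe (Ko et al., 2026). Ren, Bahamou and Goldfarb (2021), hereafter RBG, extended K-BFGS to convolutional neural networks (CNNs). Their main theorem, based on Wang et al. (2017), gives

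$$\mathcal R_K=O\big((\bar\kappa/\underline\kappa)^2K^{\beta-1}\big),\qquad \beta\in(1/2,1).\tag{1}$$

Here $\underline\kappa,\bar\kappa$ are their bounds on the spectrum of the preconditioner, and the ratio is exponential in the L-BFGS memory. Among quasi-Newton (QN) methods, SpiderSQN (Zhang et al., 2020) reaches the exponent $2/3$.

Faster rates are known in more special situations:

- For a dataset of $N$ points, $O(N+\sqrt N/\epsilon)$ sampled gradients give squared gradient norm $\epsilon$ (Fang et al., 2018). This bound deteriorates as $N$ grows.
- Global gradient dominance gives improved rates (Fatkhullin et al., 2022; Jiang et al., 2026), but excludes saddle points and non-global local minima.
- With exact gradients, Josz (2023) and Bensaid (2024) exploit the finiteness of the set of critical values of definable or analytic functions.

Uniform convergence of gradients (Mei et al., 2018) also shows that $\tilde O(1/\epsilon)$ data-points carry enough information, but it does not bound the number of gradient evaluations. To our knowledge, $2/3$ is the best exponent known for stochastic training of general smooth networks with a constant independent of the dataset.

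### 1.1 Our Contributions

We propose K-BFGS-RM, a version of K-BFGS with recursive momentum in which one adaptive scalar sets both the step length and the momentum weight.

For analytic networks with an $\ell_2$ penalty, we prove that

$$\mathcal R_K=O\big(\ln^{d+2}K\,/\,K\big)$$

uniformly over the data, and that $\mathcal R_K=O(\ln^2K/K)$ for each fixed data distribution (Theorem 5.8). This follows from a general bound (Theorem 5.7), which also gives the dimension-free rate $\tilde O(K^{-2/3})$ without analyticity or a penalty. Neither theorem involves $\bar\kappa/\underline\kappa$.

*Table 1. Sampled gradients needed, for bounds that do not depend on $N$.*

| Method | Squared gradient norm $\le\epsilon$ | Gradient norm $\le\varepsilon$ |
|---|---|---|
| RBG | $\epsilon^{-1/(1-\beta)}$ | worse than $\varepsilon^{-4}$ |
| SPIDER, SpiderSQN | $\epsilon^{-3/2}$ | $\varepsilon^{-3}$ |
| K-BFGS-RM, analytic networks | $\tilde O(\epsilon^{-1})$ | $\tilde O(\varepsilon^{-2})$ |

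We also show that no method has a uniform rate better than $\ln K/K$, and that (1) is tight for the algorithm RBG analyzed. Some change to that algorithm is therefore necessary.

## 2 Analytic Structures in CNNs

In this section, we specify the training problems and describe the structure of their near-critical values.

### 2.1 Analytic Networks

Let $\ell(\theta,\omega)\ge0$ be the loss of a network with parameters $\theta\in\mathbb R^d$ on a data-point $\omega$ in a compact subset $\mathcal Z$ of a Euclidean space.

**Definition 2.1.** The network is *analytic* if $\ell$ is real analytic on a neighborhood of $\mathbb R^d\times\mathcal Z$. Given $\gamma>0$ and a distribution $\pi$ on $\mathcal Z$, its training objective is

$$f(\theta)=\mathbb E_{\omega\sim\pi}[\ell(\theta,\omega)]+\tfrac\gamma2\|\theta\|^2.\tag{2}$$

The definition allows any depth, convolutional and fully-connected layers, skip connections, average pooling, and layer normalization with a positive stabilizing constant. The activations may be sigmoid, tanh, softplus, GELU or SiLU, and the loss may be squared error or cross entropy. ReLU is not covered. A finite dataset corresponds to an empirical distribution $\pi$.

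### 2.2 Structure of the Near-critical Values

For a differentiable $f$, a set $\Theta\subseteq\mathbb R^d$ and $\delta,t>0$, let $\mathcal N_\delta(t)$ be the least number (possibly infinite) of closed intervals of length $\delta t$ that cover

$$\{f(\theta):\theta\in\Theta,\ \|\nabla f(\theta)\|\le t\}.$$

**Theorem 2.2.** *Let $f$ be given by (2) for an analytic network, let $\Theta$ be a closed ball, and let $\delta>0$.*

*i) (All distributions) There is a constant $C$, independent of $\pi$, such that $\mathcal N_\delta(t)\le C\ln^d(e+1/t)$ for all $t>0$.*

*ii) (One distribution) For each fixed $\pi$, $\sup_{t>0}\mathcal N_\delta(t)<\infty$.*

Part i) is an analytic form of the quantitative Sard theorem of Yomdin (1983); see also Yomdin & Comte (2004). Part ii) is a standard consequence of the Łojasiewicz inequality. We claim no novelty for estimates of this kind. Appendix B gives a direct proof with the uniformity that we need.

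## 3 Our K-BFGS-RM Method

### 3.1 K-BFGS in Ren et al. (2021)

K-BFGS multiplies a momentum vector by a block-diagonal matrix $H$ with one block $H_A^l\otimes H_G^l$ for each layer $l$. The factor $H_A^l$ is updated by minibatched Hessian-action BFGS. The factor $H_G^l$ is updated by BFGS or L-BFGS, using doubly damped pairs obtained from two passes over one minibatch, before and after the step.

Every pair $(\mathbf s,\mathbf y)$ used satisfies $\mathbf s^\top\mathbf y\ge\lambda\|\mathbf s\|^2$ for a damping constant $\lambda>0$. Hence, if pairs with $\mathbf s=0$ are skipped, $H$ remains positive definite.

The bound (1) concerns a variant, Algorithm 3 of RBG, which has limited memory, exact inversion, a different damping rule and no momentum. Our results allow the curvature updates of either version.

### 3.2 What Changes in K-BFGS-RM?

Let $g(\theta,\xi)$ denote the gradient on a minibatch $\xi$. The method uses a noise bound $\sigma>0$, a smoothness bound $L>0$, any fixed $\chi\in(0,1]$, and

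$$M:=32\chi^{-1}\sqrt{16+\ln K}.$$

Pseudo-code is given in Appendix A.

**Improvement #1: recursive momentum.** The two passes supply what is needed for the STORM estimator of Cutkosky & Orabona (2019):

$$v_{k+1}=g(\theta_{k+1},\xi_k)+(1-\alpha_k)\big(v_k-g(\theta_k,\xi_k)\big).\tag{3}$$

**Improvement #2: an angle test.** Let $\hat p$ and $\hat v$ be the unit vectors along $H_kv_k$ and $v_k$. We take $u_k=\hat p$ if $\hat p^\top\hat v\ge\chi$, and $u_k=(1-\chi)\hat p+\chi\hat v$ otherwise. If $v_k=0$, we take $u_k=0$. Since $H_k\succ0$,

$$\|u_k\|\le1,\qquad u_k^\top v_k\ge\chi\|v_k\|.\tag{4}$$

Angle tests are classical (Nocedal & Wright, 2006). Normalized steps are used in SPIDER and, with preconditioning, by Fang et al. (2026) and Ko et al. (2026).

**Improvement #3: a common weight for step and momentum.** We keep a scalar $b_k$, starting from $b_1=\sigma$. With $w_k:=b_k+\|v_k\|$, we set

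$$\alpha_k=\begin{cases}b_kw_k/(M\sigma)^2&\text{if }w_k\le M\sigma/2,\\ 1/4&\text{otherwise,}\end{cases}\tag{5}$$

$$\theta_{k+1}=\theta_k-\frac\sigma L\alpha_ku_k,\qquad b_{k+1}=\Big(1-\frac{\alpha_k}2\Big)b_k+\frac{\alpha_k}2\|v_k\|.\tag{6}$$

This rule is the new algorithmic ingredient. Old gradients are forgotten in proportion to the distance traveled. The weight decreases near a stationary point, and can grow again when the iterates leave a saddle.

Finally, the method restarts from $\theta_1$ if it leaves a prescribed set $\Theta$, which may be all of $\mathbb R^d$.

## 4 Space and Computational Requirements

Consider a layer with a $d_o\times d_i$ weight matrix and $|\mathcal T|$ spatial locations, and minibatches of size $m$. The vector $v_k$ replaces the momentum buffer, so the full-memory version still stores $O(d_i^2+d_id_o+d_o^2)$ numbers.

The second pass must now be made at every iteration and must return the weight gradient. This costs $O(md_id_o|\mathcal T|)$, the same as the first pass. Equations (3)–(6) add $O(d_id_o)$ operations. No matrix inversion, large batch or full gradient is needed.

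## 5 Convergence Results

Let $\Theta$ be a closed set containing $\theta_1$. Let $\Theta^+$ be an open convex set containing every point within distance $\sigma/(4L)$ of $\Theta$. We first work under the following assumptions, and then verify them for networks.

**Assumption 5.1.** On $\Theta^+$, $f$ is continuously differentiable and $f\ge f^{low}$. We write

$$\Lambda:=4+L\big(f(\theta_1)-f^{low}\big)/\sigma^2.$$

**Assumption 5.2.** The minibatches are i.i.d., and for all $\theta,\theta'\in\Theta^+$:

a) $\mathbb E[g(\theta,\xi)]=\nabla f(\theta)$;

b) $\mathbb E\|g(\theta,\xi)-\nabla f(\theta)\|^2\le\sigma^2$;

c) $\mathbb E\|g(\theta,\xi)-g(\theta',\xi)\|^2\le L^2\|\theta-\theta'\|^2$.

**Assumption 5.3.** On $\Theta^+\setminus\Theta$, $f-f^{low}\ge2\Lambda\sigma^2/L$.

For $\Theta=\mathbb R^d$, AS. 5.3 is vacuous. The other assumptions are then those of RBG with two differences. Their bound on the layer inputs is dropped, and their Lipschitz condition on $\nabla f$ is strengthened to c), the usual condition for variance reduction.

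The next three lemmas use AS. 5.1 and 5.2 and concern a single run without restarts. They are stated in units in which $\sigma=L=1$, obtained by replacing $f$ with $x\mapsto(L/\sigma^2)f(\sigma x/L)$.

Let $\tau$ be the smaller of $K+1$ and the first $k$ with $\theta_k\notin\Theta$. Let $\mathbb E_k$ and $\operatorname{Var}_k$ be conditional on the history $\mathcal F_k$ before $\xi_k$ is drawn. Define

$$e_k=v_k-\nabla f(\theta_k),\qquad r_k=\sqrt{\|e_k\|^2+b_k^2/M^2},\qquad \Gamma_k=w_k+r_k,$$

$$V_k=f(\theta_k)-f^{low}+\chi b_k+2r_k,\qquad D_k=\tfrac\chi4\alpha_k\Gamma_k.$$

First, $V_k$ decreases in expectation, with no additive noise term.

**Lemma 5.4.** *For $k<\tau$, $\mathbb E_kV_{k+1}\le V_k-D_k$ and $\operatorname{Var}_k(V_{k+1})\le16\alpha_k^2$. Moreover, $\mathbb EV_1^2\le\Lambda^2$ and $\mathbb E[V_\tau+\sum_{k<\tau}D_k]\le\Lambda$.*

Noise could still return the iterates many times to the same near-critical value. The following lemma, which is the main step, rules this out using only second moments.

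**Lemma 5.5.** *Let $t\ge M/\sqrt K$, let $\mathcal I$ be an interval of length $t$, and let $S=\{k<\tau:f(\theta_k)\in\mathcal I,\ \Gamma_k\le t\}$. Then $\mathbb E\sum_{k\in S}D_k\le16t$.*

Lastly, the squared gradients are controlled by the sum of the weights.

**Lemma 5.6.** *For an absolute constant $C$,*

$$\mathbb E\sum_{k<\tau}\|\nabla f(\theta_k)\|^2\le C\Big(M^2\,\mathbb E\sum_{k<\tau}\alpha_k+M^2\ln M+\frac{\Lambda^2}\chi\Big).$$

We now return to the original units and state our main results. All proofs for this section are in Appendix C.

**Theorem 5.7.** *Under AS. 5.1–5.3, K-BFGS-RM satisfies*

$$\mathcal R_K\le\frac{C\sigma^2}{\chi K}\Big(M^2\,\Sigma_K+M^2\ln M+\Lambda^2\Big),$$

*where $C$ is an absolute constant and*

$$\Sigma_K:=\sum_{j=0}^{\lfloor\log_4K\rfloor}\min\Big\{\mathcal N_{\sigma/L}(2^{-j}M\sigma),\ \frac{2^j\Lambda}M,\ \frac K{4^j}\Big\}.$$

*In all cases, $M^2\Sigma_K/K\le4(M^2\Lambda/K)^{2/3}$.*

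The method does not need to know the covering numbers. It always has the optimal dimension-free exponent $2/3$, and its guarantee improves when there are few near-critical values.

**Theorem 5.8.** *Fix an analytic network, $\gamma>0$, $\chi\in(0,1]$ and $R_0>0$. There are $\sigma$, $L$, a ball $\Theta$ and a constant $C$ with the following property. For every distribution $\pi$ on $\mathcal Z$, every $\|\theta_1\|\le R_0$, every $m\ge1$ and every $K\ge2$, K-BFGS-RM applied to (2), with minibatches of $m$ independent samples, satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{C\ln^{d+2}K}K.$$

*For each fixed $\pi$, the left side is also at most $C_\pi\ln^2K/K$, with $C_\pi$ independent of $K$.*

Theorem 5.8 assumes none of RBG's global bounds on smoothness, variance and layer inputs. Such bounds fail for very simple networks. For example, the second derivative of $\frac12(w_2\tanh w_1-y)^2$ in $w_1$ equals $w_2^2$ at $w_1=0$, and so is unbounded.

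## 6 Lower Bounds

The following results show that the exponent in Theorem 5.8 is optimal, and that the algorithm analyzed by RBG does not attain it. They are proved in Appendix D.

**Proposition 6.1.** *There is an analytic network with the following property. For every $\gamma>0$, every $K$, and every method that accesses $\pi$ only through independent samples and computes $\theta_k$ from at most $mk$ of them, some $\pi$ gives $\mathcal R_K\ge\ln K/(18mK)$.*

**Proposition 6.2.** *There is an objective (2), satisfying all of RBG's assumptions, with the following property. For their Algorithm 3 with their step sizes $\frac{\underline\kappa}{L\bar\kappa^2}k^{-\beta}$, there is $c>0$ such that, for every large $K$, some $\|\theta_1\|\le1$ gives $\mathcal R_K\ge cK^{\beta-1}$.*

## 7 Conclusion

We showed that K-BFGS, with a modified momentum and step, has rate $\tilde O(1/K)$ on analytic networks with an $\ell_2$ penalty, uniformly over the data. This rate is optimal up to logarithmic factors.

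The constant and the power of the logarithm in the uniform bound depend on the dimension. For large models and realistic $K$, the dimension-free bound of Theorem 5.7 may be the smaller one. Our analysis uses the preconditioner only through (4), so it does not explain the empirical benefit of curvature information. We have not tested the method numerically.

## A Pseudo-code for K-BFGS-RM

**Algorithm 1.** Given $\theta_1,\sigma,L,\chi,K,\Theta$, and the damping parameters of K-BFGS:

1. Set $v_1=g(\theta_1,\xi_0)$ and $b_1=\sigma$. Choose positive definite $H_A^l$ and $H_G^l$ for each layer.
2. For $k=1,\dots,K$:
   - Compute $H_kv_k$ layer by layer, and obtain $u_k$ from the angle test.
   - Compute $\alpha_k$, $\theta_{k+1}$ and $b_{k+1}$ by (5) and (6).
   - Draw $\xi_k$, and make forward-backward passes over it at $\theta_k$ and $\theta_{k+1}$.
   - Compute $v_{k+1}$ by (3).
   - If a curvature update is due, update $H_A^l$ and $H_G^l$ from these passes as in RBG.
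   - If $\theta_{k+1}\notin\Theta$, restart: set $\theta_{k+1}=\theta_1$, $b_{k+1}=\sigma$ and $v_{k+1}=g(\theta_1,\xi')$ for a fresh minibatch $\xi'$, and reset the factors.

Parameters outside convolutional and fully-connected layers may be given an identity block in $H_k$.

## B Proof of Theorem 2.2

**Lemma B.1.** *Let $\Omega=\{z\in\mathbb C^d:\|z\|_\infty<4\}$. Let $F$ be holomorphic near $\overline\Omega$ and real at real points, with $\|\nabla F\|_\infty\le B$ on $\overline\Omega$. Let $0<t\le1$, and let $q$ be an integer with $2^q\ge\max\{B+4,1/t\}$. Then*

$$\{F(x):x\in[-1,1]^d,\ \|\nabla F(x)\|_\infty\le t\}$$

*is covered by $q^d$ intervals of length $98dt$.*

*Proof.* Define

$$\Phi(z)=F(z)+\frac2{q+1}\sum_{i=1}^d(z_i/2)^{q+1},\qquad Y=\{y\in\mathbb C^d:\|y\|_\infty<3t\}.$$

For $y\in Y$ and $\lambda\in[0,1]$, consider the map

$$z\mapsto\big((z_i/2)^q\big)_{i=1}^d+\lambda(\nabla F(z)-y).$$

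At each point of $\partial\Omega$, some component has modulus at least $2^q-B-3>0$. By homotopy invariance, $\nabla\Phi-y$ has the same Brouwer degree on $\Omega$ as the map at $\lambda=0$, namely $q^d$.

By Sard's theorem, we can choose a regular value $y_0\in Y$ of $\nabla\Phi|_\Omega$. The real Jacobian determinant of $\nabla\Phi$ is $|\det\nabla^2\Phi|^2\ge0$. Hence $y_0$ has exactly $q^d$ preimages $z^1,\dots,z^{q^d}$. In particular, the holomorphic function $\det\nabla^2\Phi$ is not identically zero, so it is nonzero on a dense subset of $\Omega$.

Call $y\in Y$ *good* if $y(\lambda):=y_0+\lambda(y-y_0)$ is a regular value of $\nabla\Phi|_\Omega$ for every $\lambda\in[0,1]$. We claim that almost every $y\in Y$ is good. By Sard's theorem, almost every $y$ is a regular value of

$$\Omega\times(0,2)\ni(z,\lambda)\mapsto y_0+(\nabla\Phi(z)-y_0)/\lambda.$$

For such a $y$, if $\nabla\Phi(z)=y(\lambda)$ with $\lambda\in(0,1]$, then the range of $\nabla^2\Phi(z)$ has real codimension at most one. This range is a complex subspace, so it equals $\mathbb C^d$. This proves the claim.

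Now let $x\in[-1,1]^d$ satisfy $\|\nabla F(x)\|_\infty\le t$. Then $\|\nabla\Phi(x)\|_\infty\le2t$ and $|\Phi(x)-F(x)|\le dt$. Since $\nabla\Phi$ is a local diffeomorphism at a dense set of points, there are points $z$ arbitrarily near $x$ for which $y=\nabla\Phi(z)$ is good.

For such a $z$, the preimage in $\overline\Omega$ of the segment $[y_0,y]$ is compact, misses $\partial\Omega$, and contains no singular point of $\nabla\Phi$. The segment therefore lifts to a smooth path $z(\lambda)\in\Omega$ with $\nabla\Phi(z(\lambda))=y(\lambda)$ and $z(1)=z$. Its other endpoint is some $z^i$. Along this path,

$$\Big|\frac{\mathrm d}{\mathrm d\lambda}\big[\Phi(z(\lambda))-y(\lambda)^\top z(\lambda)\big]\Big|=|(y-y_0)^\top z(\lambda)|\le24dt.$$

Since $|y(\lambda)^\top z(\lambda)|\le12dt$ at both endpoints, $|\Phi(z)-\Phi(z^i)|\le48dt$. Letting $z\to x$ gives $\min_i|F(x)-\operatorname{Re}\Phi(z^i)|\le49dt$. ∎

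**Proof of Theorem 2.2.** i) The function $\ell$ extends holomorphically to a complex neighborhood of the compact set $\Theta\times\mathcal Z$. Hence there is $\varrho\in(0,1]$ such that, for all $c\in\Theta$ and $\omega\in\mathcal Z$, $\ell(\cdot,\omega)$ is holomorphic on $\{\|\theta-c\|_\infty<5\varrho\}$, with values and gradients bounded uniformly in $c$ and $\omega$. Averaging over $\pi$ and adding the polynomial penalty preserves these properties, with bounds independent of $\pi$.

Cover $\Theta$ by finitely many cubes $c+\varrho[-1,1]^d$ with $c\in\Theta$. For $t\le1$, apply Lemma B.1 to each $F(z)=f(c+\varrho z)$, with $q=O(\ln(e+1/t))$. Then split each resulting interval into $\lceil98d/\delta\rceil$ pieces. For $t>1$, a bounded number of intervals covers all of $f(\Theta)$.

ii) The gradient inequality of Łojasiewicz (1965) states that if $f$ is real analytic near $c$, then

$$|f(\theta)-f(c)|^\vartheta\le C_c\|\nabla f(\theta)\|$$

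near $c$, for some $\vartheta\in(0,1)$ and $C_c>0$. Shrinking the neighborhood so that $|f(\theta)-f(c)|\le1$ gives $|f(\theta)-f(c)|\le C_c\|\nabla f(\theta)\|$. Finitely many such neighborhoods cover $\Theta$. Each requires at most $\lceil2C_c/\delta\rceil$ intervals, for every $t$. ∎

## C Proof of Convergence for K-BFGS-RM and Associated Lemmas

In C.1–C.4, $\sigma=L=1$. Call iteration $k$ *regular* if $w_k\le M/2$, and *capped* otherwise. Put

$$P:=\chi M=32\sqrt{16+\ln K}\ge128.$$

For both kinds of iteration, the definitions give

$$\alpha_k\le\min\Big\{\frac14,\frac{w_k}{2M},\frac{w_k^2}{M^2}\Big\},\qquad \alpha_k^2\le\frac{2D_k}P,\qquad\|\nabla f(\theta_k)\|\le\Gamma_k,\tag{7}$$

$$b_{k+1}=(1-\alpha_k)b_k+\alpha_kw_k/2.\tag{8}$$

The quantities $\alpha_k,D_k,\theta_{k+1},b_{k+1}$ are $\mathcal F_k$-measurable, and $\theta_{k+1}\in\Theta^+$ for $k<\tau$. By AS. 5.2 and Jensen's inequality, $\nabla f$ is 1-Lipschitz on $\Theta^+$. The horizon is finite, the steps are bounded and $b_k\ge(7/8)^{k-1}$. Together with (9) below, this makes all of the following expectations finite.

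### C.1 Proof of Lemma 5.4

We omit the index $k$ and mark the next iterate by $+$. Write $g=g(\theta_k,\xi_k)$ and $g^+=g(\theta_{k+1},\xi_k)$. By (3), $e^+=(1-\alpha)e+\zeta$, where

$$\zeta=\alpha(g-\nabla f)+\big[(g^+-g)-(\nabla f^+-\nabla f)\big].$$

Each of these two terms has conditional mean zero and conditional second moment at most $\alpha^2$. Hence

$$\mathbb E_k\|\zeta\|^2\le4\alpha^2,\qquad\mathbb E_k\|e^+\|^2\le(1-\alpha)^2\|e\|^2+4\alpha^2.\tag{9}$$

Since $r^+$ is the norm of $(e^+,b^+/M)$, equation (8), the triangle inequality and Jensen's inequality give

$$\mathbb E_kr^+\le\sqrt{(1-\alpha)^2r^2+4\alpha^2}+\frac{\alpha w}{2M}.$$

On a regular iteration, $r\ge b/M$ gives $\alpha/r\le w/M$. The square root then exceeds $(1-\alpha)r$ by at most $2\alpha^2/((1-\alpha)r)\le\frac83\alpha w/M$. On a capped iteration, the excess is at most $2\alpha\le4\alpha w/M$. Thus

$$\mathbb E_kr^+-r\le-\alpha r+\frac{9\alpha w}{2M}.$$

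Smoothness, (4), (6) and (7) give

$$f^+-f\le-\chi\alpha\|v\|+\alpha r+\frac{\alpha w}{4M},\qquad\chi(b^+-b)=\frac{\chi\alpha}2(\|v\|-b).$$

Combining these and using $\chi M\ge37$,

$$\mathbb E_kV^+-V\le-\Big(\frac\chi2-\frac{37}{4M}\Big)\alpha w-\alpha r\le-D.$$

Given $\mathcal F_k$, $V^+$ is a 2-Lipschitz function of $\zeta$. Its variance is therefore at most $4\mathbb E_k\|\zeta\|^2\le16\alpha^2$.

Finally, Minkowski's inequality gives

$$(\mathbb EV_1^2)^{1/2}\le f(\theta_1)-f^{low}+1+2\sqrt{1+M^{-2}}\le\Lambda.$$

Summing the one-step inequality up to $\tau$ proves the last claim. ∎

### C.2 Proof of Lemma 5.5

Let $\rho$ be a stopping time that belongs to $S$ whenever it is finite. We condition on $\mathcal F_\rho$, on the event $\rho<\infty$. For $\rho\le k\le\tau$, define

$$Q_k=t+\sum_{j=\rho}^{k-1}D_j,\qquad X_k=\sum_{j=\rho}^{k-1}(V_{j+1}-\mathbb E_jV_{j+1}).$$

**Step 1: a pathwise bound on the variances.** Let $T=P/32$. First consider the indices $j$ with $Q_{j+1}\le T$. These iterations are regular, because a capped iteration has $D_j\ge T$. Since $b_\rho\le\Gamma_\rho\le t$, equation (6) gives

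$$b_j\le t+\frac12\sum_{i=\rho}^{j-1}\alpha_i\|v_i\|\le\frac2\chi Q_j.$$

Therefore

$$\alpha_j^2=\frac{\alpha_jw_jb_j}{M^2}\le\frac{8D_jQ_{j+1}}{P^2}.$$

Over these indices, using $t\ge M/\sqrt K$,

$$\sum_j\frac{D_j}{Q_{j+1}}\le\sum_j\ln\frac{Q_{j+1}}{Q_j}\le\max\{0,\ln(T/t)\}\le\ln K.$$

Over the remaining indices, $\sum_jD_j/Q_{j+1}^2\le2/T$. Indeed, the first term is at most $1/T$, and each later term is at most $1/Q_j-1/Q_{j+1}$ with $Q_j>T$. For these indices we use $\alpha_j^2\le2D_j/P$ from (7). Altogether,

$$\sum_{j=\rho}^{\tau-1}\frac{\alpha_j^2}{Q_{j+1}^2}\le\frac{8\ln K+128}{P^2}=\frac1{128}.\tag{10}$$

**Step 2: a maximal inequality.** We follow the Hájek–Rényi–Chow argument (Chow, 1960). Since $Q_{k+1}\ge Q_k$ is $\mathcal F_k$-measurable, Lemma 5.4 gives

$$\mathbb E_k\frac{X_{k+1}^2}{Q_{k+1}^2}\le\frac{X_k^2}{Q_k^2}+\frac{16\alpha_k^2}{Q_{k+1}^2}\qquad(\rho\le k<\tau).$$

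Stop at the earlier of $\tau$ and the first $k$ with $|X_k|>Q_k/2$. By (10), the stopped value of $X_k^2/Q_k^2$ has expectation at most $1/8$. By Markov's inequality, with conditional probability at least $1/2$ we have $|X_k|\le Q_k/2$ for all $\rho\le k\le\tau$.

On this event,

$$V_k\le V_\rho-(Q_k-t)+X_k\le V_\rho+t-Q_k/2.$$

On the other hand, $\chi b_\rho+2r_\rho\le2\Gamma_\rho\le2t$, so every $k\in S$ satisfies

$$V_k\ge f(\theta_\rho)-f^{low}-t\ge V_\rho-3t.$$

Thus, with conditional probability at least $1/2$, every $k\in S$ with $k\ge\rho$ has $Q_k\le8t$, that is, $\sum_{j=\rho}^{k-1}D_j\le7t$.

**Step 3: counting returns.** With $\min\emptyset=\infty$, define the stopping times

$$\rho_1=\min S,\qquad\rho_{i+1}=\min\Big\{k\in S:k>\rho_i,\ \sum_{j=\rho_i}^{k-1}D_j>7t\Big\}.$$

By Step 2, $\mathbb P(\rho_i<\infty)\le2^{1-i}$. Each $k\in S$ has $D_k\le t$, so the sum of $D_k$ over $S\cap[\rho_i,\rho_{i+1})$ is at most $8t$. Hence

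$$\mathbb E\sum_{k\in S}D_k\le8t\sum_{i\ge1}2^{1-i}=16t.\qquad∎$$

### C.3 Proof of Lemma 5.6

All sums are over $k<\tau$. The subscripts "reg" and "cap" restrict them to regular and capped iterations.

**The momentum.** By (8), every iteration satisfies $\ln(b_{k+1}/b_k)\ge\ln(1-\alpha_k)\ge-2\alpha_k$. On a regular iteration,

$$\frac{b_{k+1}}{b_k}=1-\alpha_k+\frac{w_k^2}{2M^2}\ge(1-\alpha_k)\Big(1+\frac{w_k^2}{2M^2}\Big),$$

so $\ln(b_{k+1}/b_k)\ge-2\alpha_k+w_k^2/(4M^2)$. Sum these inequalities up to the last regular iteration, if there is one. There $b_{k+1}\le w_k\le M$, while $b_1=1$. Hence

$$\sum_{\rm reg}w_k^2\le8M^2\sum\alpha_k+4M^2\ln M.\tag{11}$$

**The error.** Let $U_k=M^2\|e_k\|^2/b_k^2$, so that $\mathbb EU_1\le M^2$. By (6), $b_{k+1}^2\ge(1-\alpha_k)b_k^2$. Therefore (9) gives

$$\mathbb E_kU_{k+1}\le(1-\alpha_k)U_k+4M^2\alpha_k^2/b_{k+1}^2.$$

On a regular iteration, the last term is at most $16w_k^2/(3M^2)\le w_k^2$, and $\alpha_kU_k\ge\|e_k\|^2$. On a capped iteration, (8) gives $b_{k+1}\ge\alpha_kM/4$, so the last term is at most $64=256\alpha_k$. Summing,

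$$\mathbb E\sum_{\rm reg}\|e_k\|^2\le M^2+\mathbb E\sum_{\rm reg}w_k^2+256\,\mathbb E\sum\alpha_k.\tag{12}$$

Since $\|\nabla f(\theta_k)\|^2\le2w_k^2+2\|e_k\|^2$, inequalities (11) and (12) give the required bound for the regular iterations.

**The capped iterations.** A step of length $1/4$ from $\theta_k$ along the negative gradient stays in $\Theta^+$. Thus $f^{low}\le f(\theta_k)-\frac14\|\nabla f(\theta_k)\|+\frac1{32}$, and so

$$\|\nabla f(\theta_k)\|\le4V_k+1.$$

On a capped iteration, we also have $\|\nabla f(\theta_k)\|\le\Gamma_k=16D_k/\chi$.

By Lemma 5.4, $0\le\mathbb E_kV_{k+1}\le V_k-D_k$, and by (7), $16\alpha_k^2\le D_k$. Hence

$$\mathbb E_kV_{k+1}^2\le(V_k-D_k)^2+16\alpha_k^2\le V_k^2-D_kV_k+D_k.$$

Summing gives $\mathbb E\sum D_kV_k\le\Lambda^2+\Lambda$. Consequently,

$$\mathbb E\sum_{\rm cap}\|\nabla f(\theta_k)\|^2\le\frac{16}\chi\,\mathbb E\sum D_k(4V_k+1)\le\frac{16}\chi(4\Lambda^2+5\Lambda).$$

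Since $\Lambda\ge4$, this completes the proof. ∎

### C.4 Proof of Theorem 5.7

First consider one run. Let $J=\lfloor\log_4K\rfloor$ and $t_j=2^{-j}M$, so that $t_j\ge M/\sqrt K$ for $j\le J$. In the present units, the covering number in the definition of $\Sigma_K$ is $\mathcal N_1(t_j)$. For $0\le j\le J$, let

$$S_j=\{k<\tau:t_j/2<\Gamma_k\le t_j\}.$$

For $k\in S_j$, we have $\|\nabla f(\theta_k)\|\le t_j$ and $\alpha_k\le8D_k/(\chi t_j)$. We bound $\mathbb E\sum_{k\in S_j}\alpha_k$ in three ways:

- Applying Lemma 5.5 to each interval of a minimal cover gives $128\,\mathcal N_1(t_j)/\chi$.
- Lemma 5.4 gives $8\Lambda/(\chi t_j)$.
- The inequality $\alpha_k\le w_k^2/M^2\le4^{-j}$ gives $4^{-j}K$.

The iterations with $\Gamma_k\le t_{J+1}$ have $\alpha_k\le4^{-J-1}<1/K$. Those with $\Gamma_k>M$ have $\alpha_k\le4D_k/(\chi M)$. Hence

$$\mathbb E\sum_{k<\tau}\alpha_k\le1+\frac{128}\chi\Sigma_K+\frac{4\Lambda}{\chi M}.$$

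By Lemma 5.6 and $2M\Lambda\le M^2+\Lambda^2$,

$$\mathbb E\sum_{k<\tau}\|\nabla f(\theta_k)\|^2\le\frac C\chi\big(M^2\Sigma_K+M^2\ln M+\Lambda^2\big).\tag{13}$$

Now include restarts. If a run leaves $\Theta$, then $V_\tau\ge2\Lambda$ by AS. 5.3. By Lemma 5.4, this has probability at most $1/2$. The $i$th run therefore starts with probability at most $2^{1-i}$. Given that it starts, it uses fresh samples and lasts at most $K$ iterations, so its expected contribution is bounded by (13). The total is at most twice the right side of (13). Restoring the units multiplies squared gradients by $\sigma^2$, which proves the first claim.

For the second claim, let $x=(KM/\Lambda)^{1/3}$. Use the second entry of the minimum when $2^j\le x$, and the third entry otherwise. This gives

$$\Sigma_K\le\frac{2x\Lambda}M+\frac{4K}{3x^2}\le4K^{1/3}(\Lambda/M)^{2/3}.\qquad∎$$

### C.5 Proof of Theorem 5.8

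Write $f_\omega(\theta)=\ell(\theta,\omega)+\frac\gamma2\|\theta\|^2$, and take $f^{low}=0$. Let $F_0$ be the maximum of $f_\omega(\theta)$ over $\|\theta\|\le R_0$ and $\omega\in\mathcal Z$. Define $R\ge R_0$ by $\gamma R^2/2=2F_0+8$, and set

$$\Theta=\{\|\theta\|\le R\},\qquad\Theta^+=\{\|\theta\|<R+1\}.$$

By compactness, we can choose $\sigma\ge1$ bounding $\|\nabla f_\omega\|$, and then $L\ge\sigma^2$ bounding $\|\nabla^2f_\omega\|$, on $\Theta^+\times\mathcal Z$. None of these choices depends on $\pi$, $m$ or $K$.

Then $\sigma/(4L)<1$, and AS. 5.1 and 5.2 hold. Outside $\Theta$,

$$f\ge2F_0+8\ge2f(\theta_1)+8\sigma^2/L=2\Lambda\sigma^2/L,$$

so AS. 5.3 holds too. Moreover, $\Lambda\le4+LF_0/\sigma^2$ and $M^2=O(\ln K)$.

The sum $\Sigma_K$ has $O(\ln K)$ terms, and each involves a covering number at a scale $2^{-j}M\sigma\ge K^{-1/2}$. By Theorem 2.2, $\Sigma_K=O(\ln^{d+1}K)$ uniformly in $\pi$, and $\Sigma_K=O(\ln K)$ for fixed $\pi$. Theorem 5.7 now gives both bounds. ∎

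## D Proofs of the Lower Bounds

Both examples consist of one neuron with zero input. We write $\theta$ for its bias.

### D.1 Proof of Proposition 6.1

Take $\ell=\frac12(\theta-y)^2$, where $y\in\{0,1\}$ has mean $p$. The derivative of $f$ in the bias is $(1+\gamma)\theta-p$. Thus $\|\nabla f(\theta_k)\|^2$ is at least the squared error of $(1+\gamma)\theta_k$ as an estimator of $p$.

Under the uniform prior on $p$, the Bayes risk with $n$ observations is the expected variance of the Beta posterior, which equals $1/(6(n+2))$. Hence the average of $\mathcal R_K$ over $p$ is at least

$$\frac1K\sum_{k=1}^K\frac1{6(mk+2)}>\frac{\ln K}{18mK}.$$

Some $p$ therefore satisfies the claimed bound. ∎

### D.2 Proof of Proposition 6.2

Take the activation $\cos$, label $0$, squared loss and $\gamma=1/4$. Initialize the weight at zero. It stays there, because its gradient vanishes and $H_A$ is diagonal. The objective in the bias is

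$$f(\theta)=\tfrac12\cos^2\theta+\tfrac18\theta^2.$$

RBG's assumptions hold with $L=5/4$. Their Lemma 5.7 gives $\underline\kappa I\preceq H_k\preceq\bar\kappa I$, with constants independent of $k$ and $\theta_1$. Their iteration is therefore

$$\theta_{k+1}=\theta_k-h_kf'(\theta_k),\qquad c_1k^{-\beta}\le h_k\le k^{-\beta},\qquad c_1=\frac{\underline\kappa^2}{L\bar\kappa^2}.$$

On $[0,1/4]$, we have $\theta/2\le-f'(\theta)\le\theta$. So, while $0<\theta_k<1/4$,

$$\tfrac14c_1k^{-\beta}\le\ln(\theta_{k+1}/\theta_k)\le k^{-\beta}.\tag{14}$$

Put $s_n=\sum_{k<n}k^{-\beta}$, and start from $\theta_1=\frac14\exp(-c_1s_K/4)$. Let $n$ be the first index with $\theta_n\ge1/4$. The lower bound in (14) gives $n\le K$, and the upper bound gives $s_n\ge c_1s_K/4$. Since $s_n$ is of order $n^{1-\beta}$, we have $n\ge c_2K$ for some $c_2>0$ independent of $K$.

For large $K$, there are at least $n^\beta/4$ indices $k\in[n-n^\beta/2,\,n)$. Each satisfies $k\ge n/2$, so (14) gives

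$$\ln(\theta_n/\theta_k)\le(n^\beta/2)(n/2)^{-\beta}\le1.$$

Hence $|f'(\theta_k)|\ge\theta_k/2\ge1/(8e)$ for these indices. It follows that

$$\mathcal R_K\ge\frac{(c_2K)^\beta}{256e^2K}.\qquad∎$$
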